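# Room to Move: Capacities, Gridlock & Product Forms for Matching in Rideshare

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic result on rideshare says that a non-adaptive policy which balances the flow of drivers earns an $m/(m+n-1)$ fraction of the optimal profit, with $m$ drivers and $n$ locations. It assumes that a location can hold any number of drivers. We determine what happens when each location holds at most $c$. For every $c\ge2$, the balancing policy can gridlock: on some perfectly balanced instances it serves only an $n^{-\Omega(1/c)}$ fraction of the requests, whatever the fleet size. We prove a matching guarantee: capacity costs this policy $O(\log\tau/c)$, where $\tau$ is the round-trip time of a lone driver. We also give an explicit acceptance rule that reads only the two endpoints of a trip. With a half-full fleet it earns a $1-O(1/c)$ fraction of the optimum, uniformly over all networks. Its stationary distribution has product form, and it mixes in polynomial time without a hot-spot assumption.

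## 1 Introduction

Every match made by a rideshare platform moves a driver, and so changes which requests can be served next. The standard model of this feedback is a Markov chain on the numbers of drivers at each location. Its best-known result concerns the *circulation policy*, which solves a linear program for the most profitable balanced flow and then dispatches at those rates regardless of the state. This policy earns at least an $m/(m+n-1)$ fraction of the profit of any policy [1, 21]. The guarantee depends essentially only on the number of drivers per location, so it does not deteriorate as the city grows.

The proof uses an explicit stationary distribution, which is available because locations have unlimited room. Curbs, garages and docks do not. Curry, Dickerson, Sankararaman, Srinivasan, Wan and Xu [6] therefore gave each location a capacity $c$, and asked which policies are *effective* and *stable*. They computed the limiting profit for uniform demand when capacity never binds. They bounded the mixing time for uniform demand with $c\le2$. When demand is not symmetric and capacity binds, the product formula generally fails.

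**Our contributions.** We show that capacity breaks the classical guarantee, quantify the failure, and repair it.

First, we give a local acceptance rule that earns a $\rho/(\rho+O(1))$ fraction of the optimum, where $\rho$ is the smaller of the number of drivers and the number of free slots per location. It is rapidly mixing.

Second, we show that the circulation policy loses a fraction $O(1/\rho+\log\tau/c)$. This holds from every initial state after polynomial time.

Third, we show that this logarithm is necessary. For half-full fleets and polynomially bounded $\tau$, the worst-case loss of the circulation policy is $\Theta(\min\{1,\log n/c\})$ once $n$ exceeds a fixed power of $c$. In particular, *its worst-case approximation ratio is zero for every fixed capacity $c\ge2$*.

## 2 Preliminaries

**A Markov chain model of rideshare.** There are $n\ge2$ locations of capacity $c\ge1$, and $m$ drivers with $0<m<cn$. The state space is
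$$\Omega=\Big\{x\in\{0,\dots,c\}^n:\ \sum_u x_u=m\Big\}.$$
A request type $r$ has a destination $v_r$, a profit $w_r\ge0$, and a set $\mathcal N_r\not\ni v_r$ of locations from which a driver may be sent. Requests of type $r$ arrive in independent Poisson processes of rate $p_r$. This is the continuous-time version of the IID rounds of [6], and it has the same stationary distributions.

Serving a request from $u$ with destination $v$ changes $x$ to $x-e_u+e_v$. This move is *feasible* if $x_u\ge1$ and $x_v<c$. Unserved requests are lost.

**Objective function.** We compare expected profit per unit time with
$$\mathrm{LP}=\max\sum_r\sum_{u\in\mathcal N_r}w_r\,y_{r,u}.$$
The constraints are $y\ge0$, $\sum_u y_{r,u}\le p_r$, and that the rates $q(u,v)=\sum_{r:v_r=v}y_{r,u}$ are *balanced*:
$$\sum_v q(u,v)=\sum_v q(v,u)=:q_u\qquad\text{for all }u.$$
Under any policy, every limit point of the expected average service rates satisfies these constraints. Hence no policy earns more than $\mathrm{LP}$ in the long run.

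**Proposals.** Fix an optimal $y$. When a request $r$ arrives, we *propose* the move $u\to v_r$ with probability $y_{r,u}/p_r$. Proposals $u\to v$ then form independent Poisson processes of rate $q(u,v)$. We scale time so that $\sum_{u,v}q(u,v)=1$.

**Round-trip time.** Let $\tau$ be the maximum, over $u\ne v$, of the expected time that a lone driver following all proposals needs to go from $u$ to $v$ and back. We always have $\tau\ge n$. If all positive rates are within a factor $n^{O(1)}$ of each other, then $\tau=n^{O(1)}$ (Appendix A).

Throughout,
$$\rho=\frac{\min\{m,\,cn-m\}}{n},\qquad \delta_k=\frac{n-1}{k+n-1}.$$
The letter $C$ and the notation $O(\cdot)$ refer to absolute constants. Mixing times are in total variation, from the worst initial state.

## 3 Assumptions & Related Work

**Model assumptions.** As in [6], the fleet is fixed, trips are instantaneous, capacities are equal, and arrivals are independent. As in [1], the arrival rates are known. We do not assume a hot spot, that is, a location with demand to and from every other location. We assume only that the support of $q$ is connected, which for balanced rates means strongly connected. Otherwise the results apply to each component with the drivers placed in it.

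**Related work.** The bound $m/(m+n-1)$ is due to Waserhole and Jost [21] for throughput, and to Banerjee, Freund and Lykouris [1] for general objectives and controls. Benjaafar and Shen [2] improved its extension to travel times. Elmachtoub and Shi [11] found the tight ratio between the best static and the best dynamic policy. All of these results assume unlimited capacity.

With finite capacity, a product form is known for reversible routing. It is also known when a blocked vehicle is rerouted until it finds room, which changes the rider's destination [9, 15]. Fricker and Gast [14] analyze a homogeneous mean-field model, in which the fraction of empty or full stations is of order $1/c$ at best. The mirror backpressure policies of Kanoria and Qian [16] handle finite buffers without knowing the demand. Their bounds are additive and deteriorate with the number of locations.

**Comparison with interacting particle systems.** The capacitated circulation policy is a $K$-exclusion process, whose invariant measures are not explicit in the asymmetric case [20]. Our local rule satisfies the product-form conditions for misanthrope processes found by Cocozza-Thivent [4]. Constructing rates from a prescribed marginal is studied by Fajfrová, Gobron and Saada [13]. That algebra is not new. Our addition is a solution whose rates are probabilities and are within $O(1/c)$ of one on average in a half-full system.

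The lower bound uses two standard tools, local equilibrium [17] and perturbed test functions [12]. Its mechanism is akin to the small violations of the zeroth law observed between driven lattice gases in contact [19].

**From dispatching to pricing.** Our guarantees hold for every balanced $q$, and separately for each pair $(u,v)$. They therefore also apply when $q$ comes from the prices of the concave relaxation in [1].

## 4 Dispatching Policies

The circulation policy $\mathrm{CIRC}$ accepts every feasible proposal. The policy $\mathrm{LOCAL}$ accepts a proposal $u\to v$ with probability $b(x_u,x_v)$, defined as follows. Let $\mu(k)=(k+1)^2(c+1-k)^2$ for $0\le k\le c$, and $\mu(k)=0$ otherwise. Put
$$r_\pm(k)=\frac{\mu(k\pm1)}{\mu(k)},\qquad g(k)=\frac{\min\{1,r_-(k)\}^2-\min\{1,r_+(k)\}^2}{2},$$
$$b(i,j)=\sum_{k=0}^{\min\{c-i,\,j\}}\frac{\mu(i+k)\,\mu(j-k)}{\mu(i)\,\mu(j)}\,\big(g(i+k)-g(j-k)\big).\tag{1}$$
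This table depends only on $c$.

**Theorem 1 (Main Guarantee).** *The policy $\mathrm{LOCAL}$ has stationary distribution $\nu(x)\propto\prod_u\mu(x_u)$ on $\Omega$. Its stationary profit is at least*
$$\frac{\rho}{\rho+C}\cdot\mathrm{LP},$$
*and its $\varepsilon$-mixing time is $O\big(\tau^5c^2(n\log(c+1)+\log(1/\varepsilon))\big)$. On a directed cycle with equal rates and profits, no policy earns more than $\frac{\rho}{\rho+1-1/n}\cdot\mathrm{LP}$ in the long run.*

**Theorem 2 (Guarantee for the circulation policy).** *Under $\mathrm{CIRC}$, for every initial state, every location $u$ and every $T\ge\tau^{31}c^2$,*
$$\frac1T\int_0^T\Pr[X_u(t)=0]\,dt\le\delta_m+\frac{C\log\tau}{c},\qquad \frac1T\int_0^T\Pr[X_u(t)=c]\,dt\le\delta_{cn-m}+\frac{C\log\tau}{c}.$$
*Hence the expected average profit is at least $\big(1-\delta_m-\delta_{cn-m}-2C\log\tau/c\big)\cdot\mathrm{LP}$.*

**Theorem 3 (Gridlock).** *For every $c\ge2$ and $n\ge c^C$ there is a balanced demand on $n$ locations, with $\tau\le n^C$, such that for every fleet size the stationary fraction of requests served by $\mathrm{CIRC}$ is at most*
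$$n^{-1/(5(c+1))}.$$

In Theorem 3, profits are equal and each request is served from its origin. So $\mathrm{CIRC}$ serves every request it can, and coincides with the policy $\mathrm{NADAP}(1)$ of [6]. On the same instance with a half-full fleet, $\mathrm{LOCAL}$ serves a fraction at least $c/(c+O(1))$. The condition $c\ge2$ is needed, because the two policies coincide for $c=1$.

We use three lemmas, proved in Appendix B. The *free chain* is $\mathrm{CIRC}$ with no capacity constraint. Its stationary distribution is uniform, and under it a location is empty with probability $\delta_m$ [1, 21].

**Lemma 1.** *Drive two copies of $\mathrm{CIRC}$, or two copies of the free chain, by the same proposals. Their fleet sizes may differ. Then coordinatewise order is preserved, and the $\ell_1$ distance never increases. Moreover, any chain that accepts all feasible proposals with positive probability is irreducible.*

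**Lemma 2.** *Suppose that a chain on $\Omega$ accepts each feasible proposal with probability at least $b_0$. Suppose that its stationary distribution is $\nu(x)\propto\prod_u\omega(x_u)$, with $\omega$ positive and log-concave on $\{0,\dots,c\}$. If the initial law is at most $K\nu$, then the total variation distance from $\nu$ at time $t$ is at most*
$$\sqrt K\exp\!\big(-b_0t/(4\tau^5c^2)\big).$$

**Lemma 3.** *In the free chain with $k$ drivers, from any initial state, the expected time in $[0,t]$ during which a given location is empty is at most $\delta_kt+k\tau$. On a directed cycle, no policy, with or without capacities, serves more requests in expectation than the free chain from the same state.*

### 4.1 Proof of Theorem 1

Let $F(i,j)=\mu(i)\mu(j)b(i,j)$ on $\{0,\dots,c\}^2$, and $F=0$ elsewhere. For $0\le i,j\le c$,
$$F(i,j)-F(i+1,j-1)=\mu(i)\mu(j)\big(g(i)-g(j)\big).\tag{2}$$
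The right side is antisymmetric in $(i,j)$. For $i\le j$, summing it along the antidiagonal from $(i,j)$ to $(j,i)$ gives zero. Therefore
$$F(i,j)=F(j+1,i-1)\qquad(i\le j).\tag{3}$$

We first show that (1) defines probabilities that are close to one away from the boundary. Let $d(k)=\min\{k+1,\,c+1-k\}$.

**Lemma 4.** *If $i=0$ or $j=c$, then $b(i,j)=0$. Otherwise $2^{-14}\le b(i,j)\le1$. In all cases,*
$$1-b(i,j)=O\big(1/d(i)+1/d(j)\big).$$

*Proof.* The first claim follows from (3). In that case $d(i)=1$ or $d(j)=1$, so the last claim holds too. From now on let $i\ge1$ and $j<c$. We have
$$r_\pm(k)=\Big(1\pm\frac1{k+1}\Big)^2\Big(1\mp\frac1{c+1-k}\Big)^2.\tag{4}$$
Thus $\kappa_k:=1-r_+(k)r_-(k)$ lies between $d(k)^{-2}$ and $4d(k)^{-2}$. In particular $\mu$ is log-concave, $r_-$ is increasing and $r_+$ is decreasing. For $i\ge j$ define
$$D(i,j)=1-r_+(i)r_-(j)=1-\prod_{k=j}^i(1-\kappa_k)\in[0,1].$$
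For $i>j$, equation (2) reads
$$b(i,j)=g(i)-g(j)+\big(1-D(i,j)\big)\,b(i+1,j-1),\tag{5}$$
where $D(i,j)=1$ and the last term is absent if $i=c$ or $j=0$. We claim that
$$D(i,j)/544\le g(i)-g(j)\le D(i,j)\qquad(i>j).\tag{6}$$

*Upper bound in (6).* If $r_+(i)\le1$ and $r_-(j)\le1$, then
$$g(i)-g(j)\le1-\tfrac12\big(r_+(i)^2+r_-(j)^2\big)\le D(i,j).$$
If $r_+(i)>1$, put $x=r_-(i)>0$ and $y=r_-(j)$. Then $y\le x\le1/r_+(i)<1$, and
$$g(i)-g(j)=\tfrac12(x^2-y^2)\le1-y/x\le D(i,j).$$
The case $r_-(j)>1$ follows by the symmetry $k\mapsto c-k$.

*Lower bound in (6).* If $\mu(k)\le\mu(k+1)$, then $\frac14\le r_-(k+1)\le1$ and $r_-(k)=(1-\kappa_k)r_-(k+1)$. Hence $g(k+1)-g(k)\ge\kappa_k/32$. Otherwise symmetry gives $g(k+1)-g(k)\ge\kappa_{k+1}/32$. The numbers $\kappa_k$ and $\kappa_{k+1}$ are within a factor $16$, so in both cases
$$g(k+1)-g(k)\ge(\kappa_k+\kappa_{k+1})/544.$$
Sum this over $j\le k<i$ and use $D(i,j)\le\sum_{k=j}^i\kappa_k$.

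By (5), (6) and induction from the end of each antidiagonal, $1/544\le b(i,j)\le1$ for $i>j$. For $i\le j$, equation (3) gives
$$b(i,j)=\big(1-D(j,i)\big)\,b(j+1,i-1),\tag{7}$$
and the first factor is at least $1/16$ by (4). This proves the second claim.

*The last claim.* Put $s_k=\frac2{k+1}-\frac2{c+1-k}$. By (4), $r_\pm(k)=1\pm s_k+O(d(k)^{-2})$, and so $g(k)=-s_k+O(d(k)^{-2})$. Therefore
$$\xi(i,j):=D(i,j)-g(i)+g(j)=O\big(d(i)^{-2}+d(j)^{-2}\big).$$
Let $i>j$, and let $h=\min\{c+1-i,\,j+1\}=\min\{d(i),d(j)\}$. Iterating (5),
$$1-b(i,j)=\sum_{k=0}^{h-1}\frac{\mu(i+k)\mu(j-k)}{\mu(i)\mu(j)}\,\xi(i+k,j-k).$$
The $k$th value of $\xi$ here is $O((h-k)^{-2})$. The weight in front of it equals
$$\Big[\frac{j+1-k}{j+1}\cdot\frac{c+1-i-k}{c+1-i}\cdot\frac{i+1+k}{i+1}\cdot\frac{c+1-j+k}{c+1-j}\Big]^2\le16\Big(\frac{h-k}{h}\Big)^2.$$
So the sum is $O(1/h)$. For $i\le j$, equation (7) gives $1-b(i,j)\le D(j,i)+1-b(j+1,i-1)$, which is of the required order. ∎

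*Proof of Theorem 1.*

**Stationarity and mixing.** Under $\nu$, the net probability flow into $x$ caused by proposals $u\to v$ is
$$\nu(x)\,q(u,v)\,\frac{F(x_u+1,x_v-1)-F(x_u,x_v)}{\mu(x_u)\mu(x_v)}=\nu(x)\,q(u,v)\big(g(x_v)-g(x_u)\big).$$
These terms sum to zero because $q$ is balanced. So $\nu$ is stationary. Since $\nu(x)\ge(c+1)^{-5n}$, Lemmas 2 and 4 give the mixing bound.

**Profit.** It suffices to show that $\mathbb E_\nu\, b(x_u,x_v)\ge\rho/(\rho+C)$ for $u\ne v$. We prove one bound for large $\rho$ and one for small $\rho$.

The sequence $\Pr[x_u=k]/(k+1)$ is proportional to $(k+1)(c+1-k)^2\mu^{*(n-1)}(m-k)$, so it is log-concave. Let $Z-1$ have the law proportional to it. By Fact 2 in Appendix A,
$$\mathbb E\frac1{x_u+1}=\frac1{\mathbb EZ},\qquad \frac mn+1=\frac{\mathbb EZ^2}{\mathbb EZ}\le2\,\mathbb EZ.$$
The same argument applies to $c-x_u$. Hence $\mathbb E[1/d(x_u)]\le4/\rho$, and Lemma 4 gives
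$$\mathbb E_\nu\, b(x_u,x_v)\ge1-O(1/\rho).\tag{8}$$

The sum $S=x_u+x_v$ is also log-concave. By Fact 2, each of $\Pr[S=0]$ and $\Pr[S=2c]$ is at most $1/(1+2\rho)$. By unimodality, $\Pr[0<S<2c]$ is at least the smaller of these two probabilities. It follows that $\Pr[0<S<2c]\ge\rho/(1+2\rho)$.

Given a value $0<S<2c$, exactly one pair $(x_u,x_v)$ makes the move $u\to v$ infeasible. Its mirror image is a different pair of equal weight. Thus
$$\mathbb E_\nu\, b(x_u,x_v)\ge2^{-15}\rho/(1+2\rho).\tag{9}$$
Use (8) when $\rho$ exceeds a large constant, and (9) otherwise.

**Optimality.** On a directed cycle, Lemma 3 bounds the long-run served fraction of any policy by $1-\delta_m$. Free slots move along the reversed cycle, which gives the bound $1-\delta_{cn-m}$ as well. The smaller of the two is $\rho/(\rho+1-1/n)$. ∎

### 4.2 Proof of Theorem 2

A small fleet started from the uniform distribution rarely fills a location. The difficulty is that, once capacity binds, the chain might stay congested. We exclude this by bringing the chain closer to the uniform distribution a few drivers at a time.

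**Reductions.** The free slots $c-X_u$ evolve as $\mathrm{CIRC}$ with reversed rates, and these have the same $\tau$. So it suffices to prove the first inequality.

Let $\ell=A\log\tau$, where $A$ is a large absolute constant. We may assume $c\ge\ell$, since otherwise the claim is trivial. Let $m_0=\lfloor nc/\ell\rfloor$. We prove the bound $\delta_m+2/c$ for $m\le m_0$. A larger fleet dominates a fleet of $m_0$ drivers by Lemma 1, and $\delta_{m_0}\le\ell/c$, so this suffices.

Split $[0,T]$ into $M\ge\tau^{10}$ blocks of equal length $H\in[\tau^{20}c^2,2\tau^{20}c^2]$. In this subsection, $\nu$ is the uniform stationary distribution of the free chain with $m$ drivers.

**Step 1: the stationary free chain stays low.** Let $Y(t)$ be the free chain started from $\nu$. We claim that
$$\varepsilon:=\Pr\big[Y_v(t)\ge c/2\text{ for some }v\text{ and some }t\le H\big]\le\tau^{-10}.\tag{10}$$
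Counting states gives
$$\nu(y_v\ge k)\le\Big(\frac{m}{m+n-1}\Big)^k\le e^{-k\ell/(3c)}.$$
Cover $[0,H]$ by at most $3\tau^{20}\ell$ windows of length $c^2/\ell$. At the start of a window, $Y_v\ge c/4$ has probability at most $e^{-\ell/12}$.

Let $Z(t)$ be the number of proposals into $v$ minus the number out of $v$ since the window began. Every proposal out of $v$ is served while $Y_v>0$. So within the window, $Y_v$ rises by at most $2\sup|Z|$.

The process $Z$ is a difference of independent Poisson processes of rate $q_v\le1$. Doob's inequality with $s=\ell/(32c)\le1$ gives
$$\Pr[\sup|Z|\ge c/8]\le2\exp\big(-sc/8+2s^2c^2/\ell\big)=2e^{-\ell/512}.$$
Hence $\varepsilon\le9n\tau^{20}\ell e^{-\ell/512}$, which proves (10) for large $A$.

**Step 2: the true chain is usually near the free chain.** At the start of block $k$, couple the state $X$ of $\mathrm{CIRC}$ with $Y\sim\nu$ so as to minimize $W_k=\mathbb E\|X-Y\|_1$. Let $\phi_k=\Pr[\|X-Y\|_1\ge c]$ and $\eta=\lceil c/(2n)\rceil$.

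When $\|X-Y\|_1\ge c$, there are locations $a,a'$ with $X_a-Y_a\ge\eta$ and $Y_{a'}-X_{a'}\ge\eta$. In that case put $Y'=Y+\eta(e_a-e_{a'})$, and otherwise put $Y'=Y$. Then
$$\mathbb E\|X-Y'\|_1=W_k-2\eta\phi_k.$$
The shift $Y'-Y$ takes at most $n^2$ values, so the law of $Y'$ is at most $n^2\nu$.

Run $\mathrm{CIRC}$ from $X$, and free chains from $Y$ and $Y'$, with the same proposals for time $H$. By Lemma 1, $Y'_v(t)\le Y_v(t)+\eta$ for all $v$. So outside the event in (10), $Y'$ never exceeds $c$. It is then also a trajectory of $\mathrm{CIRC}$, and its distance from $X$ does not increase.

Next apply Lemma 2 to the free chain, viewed as a chain of capacity $m\le nc$. It shows that the law of $Y'(H)$ is within $ne^{-\tau^{10}}$ of $\nu$ in total variation. All $\ell_1$ distances are at most $2m$, so
$$W_{k+1}\le W_k-2\eta\phi_k+2m\big(\varepsilon+ne^{-\tau^{10}}\big).$$
Sum over the $M$ blocks and use $m/\eta\le2n^2$. This yields
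$$\frac1M\sum_k(\phi_k+\varepsilon)\le\varepsilon+2n^2\Big(\frac1M+\varepsilon+ne^{-\tau^{10}}\Big)\le\frac1n.\tag{11}$$

**Step 3: counting empty time.** In block $k$, also run a free chain from $X$. It agrees with $\mathrm{CIRC}$ until capacity first blocks a move. If $\|X-Y\|_1<c$ and $Y$ stays below $c/2$, then this free chain stays below $c$ by Lemma 1. So capacity blocks a move during the block with probability at most $\phi_k+\varepsilon$.

If it does, then $m>c$. From that moment on, $\mathrm{CIRC}$ dominates a copy with exactly $c$ drivers, and such a copy is a free chain. By Lemma 3 and the strong Markov property, the expected time in block $k$ during which $u$ is empty is at most
$$\delta_mH+m\tau+(\phi_k+\varepsilon)(\delta_cH+c\tau).$$
Divide by $H$ and average over $k$. By (11) and $\delta_c\le n/c$, the result is at most $\delta_m+2/c$.

The profit bound follows, since a proposal is refused only if its origin is empty or its destination is full. ∎

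### 4.3 A Lower Bound: Proof of Theorem 3

We arrange large, well-mixed *pools* of locations in a row. Demand to the right is spread over many pairs of locations. An equal demand to the left passes through a single pair. The two locations of that pair become correlated, and this makes the leftward route slightly less efficient at every density. Along a long row, the bias leaves almost every pool nearly empty or nearly full.

**The instance.** Let $K=\lfloor(n/3)^{1/4}\rfloor$, $\theta=1/K$ and $L=K^2$. Reserve locations $u_i,v_i$ for $1\le i<L$. Divide the others into pools $P_1,\dots,P_L$ whose sizes differ by at most one. Each pool has at least $K^2=\theta^{-2}$ locations.

Within each pool, every ordered pair has demand rate $R$, a large fixed power of $n$ chosen below. *Link $i$* consists of the following *slow* demands. Each total rate is divided equally among the pairs concerned.

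| From | To | Total rate |
|---|---|---|
| $P_i$ | $P_{i+1}$ | $\theta$ |
| $P_{i+1}$ | $u_i$ | $1+\theta$ |
| $u_i$ | $P_{i+1}$ | $1$ |
| $u_i$ | $v_i$ | $\theta$ |
| $v_i$ | $P_i$ | $1+\theta$ |
| $P_i$ | $v_i$ | $1$ |

Every location is balanced. All positive rates are within a factor $n^{O(1)}$ of each other, so $\tau=n^{O(1)}$ after normalizing time. We keep the unnormalized rates, which have the same stationary distribution.

Fix any fleet size, and let $\mathbb E$ denote stationary expectation. We write $O^*(\cdot)$ for a bound that hides a factor $c^{O(1)}$. Every such bound is uniform in $n$, $m$ and $i$.

**Step 1: a pool is described by one number.** For $z\in[0,1]$, let $\nu_z(j)\propto z^j(1-z)^{c-j}$ on $\{0,\dots,c\}$. Put
$$\alpha(z)=1-\nu_z(0),\qquad\beta(z)=1-\nu_z(c),\qquad\sigma=\alpha+\beta\in[1,2].$$
Then $\alpha=z\sigma$, $\beta=(1-z)\sigma$, and $\alpha\nu_z(j)=\beta\nu_z(j+1)$ for $j<c$.

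All these functions of $z$ are $O^*(1)$-Lipschitz. Indeed, for $z\le\frac12$ we can use the weights $(z/(1-z))^j$, whose sum is at least one. The other half is symmetric.

**Lemma 5.** *Consider the uniform distribution on the configurations of $k$ drivers in a pool of size $N$. There are numbers $z(k)\in[0,1]$, with $|z(k+1)-z(k)|=O(1/N)$, such that the joint law of any two locations is within $O^*(1/N)$ of $\nu_{z(k)}\otimes\nu_{z(k)}$.*

*Proof.* The uniform distribution is stationary for $\mathrm{CIRC}$ with equal rates on all pairs. By Lemma 1, the distributions for $k$ and $k+1$ can be coupled to differ by one added driver. That driver is at a given location with probability $1/N$, the difference of the two means. So the one-location marginal $\pi_k$ changes by at most $1/N$ in total variation when $k$ increases by one.

Given $x_1=j$, the other locations are uniform with $k-j$ drivers. The preceding bound then shows that $x_1$ and $x_2$ are independent up to an error $O(c/N)$.

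Put $\alpha_k=1-\pi_k(0)$, $\beta_k=1-\pi_k(c)$ and $z(k)=\alpha_k/(\alpha_k+\beta_k)$. Since $\alpha_k+\beta_k\ge1$, the increments of $z(k)$ are $O(1/N)$. For $j<c$, moving one driver is a bijection between the events $\{x_1=j+1,\,x_2<c\}$ and $\{x_1=j,\,x_2\ge1\}$. Hence
$$\beta_k\pi_k(j+1)=\alpha_k\pi_k(j)+O(c/N).$$
By symmetry assume $\beta_k\ge\alpha_k$, so that $\beta_k\ge\frac12$. Iterating gives $\pi_k(j)=(\alpha_k/\beta_k)^j\pi_k(0)+O(c^2/N)$. Normalizing proves the lemma. ∎

Let $k_i$ be the number of drivers in $P_i$. Put $z_i=z(k_i)$, using the function $z$ for that pool's size, and put $\Delta_i=z_{i+1}-z_i$.

Let $\Pi$ average a function over uniform rearrangements inside every pool. For a suitable $R=n^{O(1)}$, every function $h$ of the state satisfies
$$|\mathbb Eh-\mathbb E\,\Pi h|\le\theta^2\|h\|_\infty.\tag{12}$$
To see this, write the generator as $R\mathcal A+\mathcal B$, where $\mathcal B$ contains the slow moves. These have total rate at most $8L$. By Lemma 2 applied to each pool, $\mathcal A$ mixes all pools in time $n^{O(1)}$. So
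$$f=\int_0^\infty(e^{t\mathcal A}h-\Pi h)\,dt$$
satisfies $-\mathcal Af=h-\Pi h$ and $\|f\|_\infty\le n^{O(1)}\|h\|_\infty$. Stationarity gives $\mathbb E[h-\Pi h]=\mathbb E[\mathcal Bf]/R$, and (12) follows for large $R$.

Let $\hat\alpha_i$ and $\hat\beta_i$ be the fractions of nonempty and nonfull locations in $P_i$. By (12) and Lemma 5, we may replace them by $\alpha(z_i)$ and $\beta(z_i)$ in each expectation below, at a cost of $O^*(\theta^2)$.

**Step 2: expansion at one link.** Fix $i$, and write $u=u_i$, $v=v_i$, $z=z_i$ and $z'=z_{i+1}$. We define two generators on $(x_u,x_v)\in\{0,\dots,c\}^2$, omitting moves that leave this square.

- Under $Q_0$, the coordinate $x_u$ increases at rate $\alpha(z')$ and decreases at rate $\beta(z')$. Independently, $x_v$ increases at rate $\alpha(z)$ and decreases at rate $\beta(z)$.
- Under $Q_1$, the coordinate $x_u$ increases at rate $\alpha(z')$, a driver moves from $u$ to $v$ at rate $1$, and $x_v$ decreases at rate $\beta(z)$.

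The generator $Q_0$ is reversible for $\lambda=\nu_{z'}\otimes\nu_z$. Let
$$Gh=\int_0^\infty\big(e^{tQ_0}h-\lambda(h)\big)\,dt,\qquad\text{so that}\qquad -Q_0Gh=h-\lambda(h).$$
Under $Q_0$, each coordinate moves in its favored direction at rate at least $\frac12$. It therefore reaches the favored endpoint in expected time $O(c^2)$, and a monotone coupling gives $\|G\|_{\infty\to\infty}=O(c^2)$. Viewing $\lambda$ as a projection, we have $G=(\lambda-Q_0)^{-1}-\lambda$. The resolvent identity then shows that $G$ is $O^*(1)$-Lipschitz in $(z,z')$.

Call a function of $(z,z',x_u,x_v)$ *tame* if it is $O^*(1)$ and is $O^*(1)$-Lipschitz in $(z,z')$. The operators $G$, $Q_1$ and $\lambda$ preserve tameness.

Let $f$ be tame. Moves inside pools do not change it. The moves that change $z$ or $z'$ have total rate $O(1)$, and each changes them by $O(\theta^2)$. So stationarity and Step 1 give
$$\mathbb E[(Q_0+\theta Q_1)f]=O^*(\theta^2).$$
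Taking $f=Gh$, we obtain for every tame $h$
$$\mathbb Eh=\mathbb E\,\lambda(h)+\theta\,\mathbb E[Q_1Gh]+O^*(\theta^2).\tag{13}$$

Let $h_0=\mathbf 1\{x_u\ge1,\,x_v<c\}$, so that $\lambda(h_0)=\alpha(z')\beta(z)$. Let $\gamma(z)$ be the value of $-\lambda(Q_1Gh_0)$ at $z'=z$. Apply (13) to $h_0$, and then to $Q_1Gh_0$. This gives
$$\mathbb Eh_0=\mathbb E[\alpha(z_{i+1})\beta(z_i)]-\theta\,\mathbb E\gamma(z_i)+O^*\big(\theta\,\mathbb E|\Delta_i|+\theta^2\big).\tag{14}$$

**Step 3: the bias always has the same sign.**

**Lemma 6.** *For $c\ge2$ and all $z\in[0,1]$,*
$$\gamma(z)\ge\frac{(\alpha(z)\beta(z))^{c+1}}{8(c+1)^3}.$$

*Proof.* By continuity we may assume $0<z<1$. Set $z'=z$. For $w\in\{u,v\}$, define the centered variables
$$A_w=\mathbf 1\{x_w\ge1\}-\alpha,\qquad B_w=\mathbf 1\{x_w<c\}-\beta.$$
We compute the function $V$ that satisfies $\lambda(Q_1f)=\lambda(Vf)$ for all $f$. Using $\alpha\nu_z(j)=\beta\nu_z(j+1)$, the three moves of $Q_1$ contribute, in order,
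$$\beta A_u-\alpha B_u,\qquad (A_v+\alpha)(B_u+\beta)-(A_u+\alpha)(B_v+\beta),\qquad \alpha B_v-\beta A_v.$$
The linear terms cancel, which leaves
$$V=B_uA_v-A_uB_v.$$
In $L^2(\lambda)$, the function $V$ is orthogonal to functions of a single coordinate and to symmetric functions. The operator $G$ preserves each of these classes. Moreover,
$$h_0+\tfrac12V=\alpha\beta+\beta A_u+\alpha B_v+\tfrac12(A_uB_v+B_uA_v)$$
is a sum of such functions. Hence
$$\gamma=-\lambda(V\,Gh_0)=\tfrac12\lambda(V\,GV)\ge\lambda(V^2)/16,$$
because $V$ has mean zero and the eigenvalues of $-Q_0$ lie in $[0,8]$.

Put $a_0=\nu_z(0)$ and $a_c=\nu_z(c)$. Then
$$\lambda(V^2)=2\big(\operatorname{Var}A_u\operatorname{Var}B_u-\operatorname{Cov}(A_u,B_u)^2\big)=2a_0a_c(1-a_0-a_c).$$
By symmetry assume $z\le\frac12$, and let $r=z/(1-z)$. Then $a_0\ge1/(c+1)$ and $a_c=a_0r^c$. Since $c\ge2$, we also have $1-a_0-a_c\ge\nu_z(1)=a_0r$. Thus $\gamma\ge r^{c+1}/(8(c+1)^3)$. Finally, $\alpha\beta=r\beta^2\le r$. ∎

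**Step 4: neighboring pools are close.** Write $\langle\cdot\rangle$ for expectation averaged over $1\le i<L$. Put
$$J_i=\alpha(z_i)\beta(z_{i+1})-\alpha(z_{i+1})\beta(z_i)=-\sigma(z_i)\sigma(z_{i+1})\,\Delta_i.$$
Let $\bar k_i=k_i+x_{v_i}+x_{u_{i-1}}$, omitting locations that do not exist. These totals change only through two kinds of moves:

- moves $P_i\to P_{i+1}$, at rate $\theta\hat\alpha_i\hat\beta_{i+1}$;
- moves $u_i\to v_i$, at rate $\theta h_0^{(i)}$, where $h_0^{(i)}$ is the indicator $h_0$ of link $i$.

Choose $\psi_i$ with $\psi_i(k+1)-\psi_i(k)=z(k)$, where $z(k)=1$ beyond the capacity of $P_i$. The two kinds of moves change $\sum_j\psi_j(\bar k_j)$ by $\Delta_i+O(\theta^2)$ and $-\Delta_i+O(\theta^2)$ respectively. Stationarity therefore gives
$$\big\langle\Delta_i\big(\hat\alpha_i\hat\beta_{i+1}-h_0^{(i)}\big)\big\rangle=O(\theta^2).$$
Apply Step 1 to the first term, and (13) with $h=(z'-z)h_0$ to the second. Since $\sigma\ge1$,
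$$\langle\Delta_i^2\rangle\le-\langle\Delta_iJ_i\rangle=O^*\big(\theta\langle|\Delta_i|\rangle+\theta^2\big).$$
By Cauchy–Schwarz,
$$\langle\Delta_i^2\rangle=O^*(\theta^2),\qquad\langle|\Delta_i|\rangle=O^*(\theta).\tag{15}$$

**Step 5: the average bias must vanish.** In stationarity the net flow across link $i$ is zero, so $\mathbb E[\hat\alpha_i\hat\beta_{i+1}]=\mathbb Eh_0^{(i)}$. With Step 1, (14) and (15), this gives
$$\theta\langle\gamma(z_i)\rangle=-\langle J_i\rangle+O^*(\theta^2).$$
Let $\Phi(z)=\int_0^z\sigma^2\in[0,4]$. Then $-J_i=\Phi(z_{i+1})-\Phi(z_i)+O^*(\Delta_i^2)$. The first part telescopes, so
$$|\langle J_i\rangle|\le\frac4{L-1}+O^*(\theta^2)=O^*(\theta^2).$$
Hence $\langle\gamma(z_i)\rangle=O^*(\theta)$. By Lemma 6,
$$\big\langle(\alpha(z_i)\beta(z_i))^{c+1}\big\rangle=O^*(\theta).\tag{16}$$

Let $s$ be the stationary fraction of requests served. All but an $O(\theta^2)$ fraction of the requests are within pools. By (12) and Lemma 5,
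$$s\le\sum_{i=1}^L\omega_i\,\mathbb E[\alpha(z_i)\beta(z_i)]+O^*(\theta^2),$$
where $\omega_i\le2/L$ is the share of pool $i$ among those requests.

The map $t\mapsto t^{c+1}$ is convex and $(c+1)$-Lipschitz on $[0,1]$, and the last pool has weight $O(\theta^2)$. So (16) gives $s^{c+1}\le c^{O(1)}/K$. For $n\ge c^C$ with $C$ large, this is at most $n^{-1/5}$. ∎

**Remark.** A hot spot does not prevent gridlock. Add demand of rate $\theta^3/n^2$ to every ordered pair. The added rate is at most $\theta^3$ in total, so it changes each stationarity identity above by $O^*(\theta^2)$, even after division by $\theta$. Theorem 3 thus holds with positive demand between all pairs of locations.

## 5 Conclusions & Future Research

Without capacities, balancing the demand is enough for near-optimal profit in a network of any size. With capacities, it is enough in general only when $c$ is large compared with $\log\tau$. Reading the two endpoints of each trip removes this dependence, and restores both an explicit stationary distribution and provable rapid mixing.

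Several questions remain open. Theorem 3 concerns the circulation policy. It does not rule out a non-adaptive policy that is deliberately unbalanced so as to cancel the bias. We also do not know whether $\log\tau$ in Theorem 2 can be replaced by $\log n$ when rates vary superpolynomially. Finally, we have not optimized any constants, and we have not treated travel times.

## Appendix

### A Primers on Markov Chains and Log-Concavity

**Fact 1 (Round-trip times).**

(a) $\tau\ge n$.

(b) Every proper nonempty set of locations has an outgoing arc with $q(u,v)\ge1/(n\tau)$.

(c) $\tau\le2n^2/q_{\min}$, where $q_{\min}$ is the least positive rate.

(d) Reversing all rates preserves $\tau$.

For (a), some location has $q_u\le1/n$. For (b), a lone driver leaves the set at a rate at most $n$ times that of the largest outgoing arc.

For (c), the lone driver has the uniform stationary distribution, so the mean return time to $v$ is $n/q_v$. Hence the expected time from $w$ to $v$ is at most $n/q(v,w)$. Now sum along a path.

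For (d), the round trip between $u$ and $v$ takes expected time $n(Z_{uu}+Z_{vv}-Z_{uv}-Z_{vu})$, where $Z$ is the fundamental matrix. Reversal transposes $Z$.

**Fact 2 (Log-concavity).** Products and convolutions of log-concave sequences with interval support are log-concave. If $Z\ge1$ is an integer variable with a log-concave law, then $\mathbb EZ^2\le2(\mathbb EZ)^2$ and $\Pr[Z=1]\le1/\mathbb EZ$.

The first statement is classical. For the second, the tail of $Z$ is log-concave, so $\Pr[Z>s+t]\le\Pr[Z>s]\Pr[Z>t]$. Summing over $s,t\ge0$ gives $\mathbb E[Z(Z+1)/2]\le(\mathbb EZ)^2$. Summing $\Pr[Z>t]\le\Pr[Z>1]^t$ over $t\ge0$ gives the other inequality.

**Fact 3 (Contraction; M.-F. Chen, see [18, Theorem 13.1]).** Suppose that one step of a finite reversible chain can be coupled, from any two states, so that a metric contracts in expectation by a factor $1-a$. Then the spectral gap is at least $a$. For a path metric it suffices to couple adjacent states [3].

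### B Missing Proofs in Main Sections

**Proof of Lemma 1.** Let $x\le y$, and consider a proposal $u\to v$. If both copies move, or neither does, order is preserved. If only $y$ moves, then $x_u=0<y_u$. If only $x$ moves, then $x_v<c=y_v$. Order is preserved in these cases too.

For contraction we use the argument of Crandall and Tartar [5]. Run a third copy from the coordinatewise minimum $x\wedge y$. It stays below both copies, so its $\ell_1$ distance from each is constant. These two distances sum to $\|x-y\|_1$.

For irreducibility, it suffices to transfer one driver from a nonempty location $a$ to a nonfull location $a''$. Use induction on the length of a shortest directed path $a\to a'\to\dots\to a''$. If $a'$ is not full, first move $a\to a'$ and then transfer from $a'$ to $a''$. If $a'$ is full, do the two steps in the opposite order. ∎

**Proof of Lemma 2.** Let $E_{uv}$ be conditional expectation under $\nu$ given all coordinates other than $u$ and $v$. Norms are in $L^2(\nu)$.

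*All pairs.* Consider the chain that resamples a uniformly chosen pair of locations given their sum. By log-concavity, when the sum increases by one, each of the two coordinates increases in likelihood ratio order (see Efron [10]). So the quantile coupling of the two resampled pairs differs by one added driver.

Now take two states that differ in the position of one driver, located at $a$ or at $a'$. If the pair $\{a,a'\}$ is chosen, they coalesce. Otherwise they can be coupled to still differ in the position of one driver. Fact 3 gives a gap of at least $1/\binom n2$, which means
$$\operatorname{Var}_\nu f\le\sum_{u<v}\|f-E_{uv}f\|^2.$$

*A spanning tree.* By Fact 1(b), there is a spanning tree $\mathcal T$ in which every edge has rate at least $1/(n\tau)$ in some direction. We compare along its paths, as in [8].

Let $\sigma_e$ swap the two coordinates of an edge $e$. Since $\nu$ is exchangeable, $\sigma_e$ is an isometry. Since $\sigma_eE_e=E_e$, we have $\|\sigma_ef-f\|\le2\|f-E_ef\|$.

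Let $e_1,\dots,e_k$ be the tree path from $u$ to $v$. Then $E_{uv}=\sigma^{-1}E_{e_k}\sigma$, where $\sigma$ is a product of the swaps along $e_1,\dots,e_{k-1}$. Therefore
$$\|f-E_{uv}f\|\le\|f-E_{e_k}f\|+\|\sigma f-f\|\le2\sum_{j=1}^k\|f-E_{e_j}f\|.$$
It follows that $\operatorname{Var}_\nu f\le2n^3\sum_{e\in\mathcal T}\|f-E_ef\|^2$.

*One edge.* Given all coordinates outside $e=\{u,v\}$, the law of $x_u$ is unimodal on at most $c+1$ points. Bound the variance of $f$ by its mean squared difference from its value at the mode, and apply Cauchy–Schwarz along the at most $c$ steps to the mode. The mass beyond any step is at most $c$ times the smaller weight of its two endpoints. Hence, for either orientation of $e$,
$$\|f-E_ef\|^2\le c^2\,\mathbb E_\nu\Big[\mathbf 1\{x_u\ge1,\,x_v<c\}\big(f(x-e_u+e_v)-f(x)\big)^2\Big].$$

*Conclusion.* Let $\mathcal E(f,f)$ be the Dirichlet form of the chain, which is half the stationary mean of the squared jumps of $f$ weighted by their rates. The three bounds give
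$$\operatorname{Var}_\nu f\le\frac{4n^4\tau c^2}{b_0}\,\mathcal E(f,f)\le\frac{4\tau^5c^2}{b_0}\,\mathcal E(f,f).$$
The density $f_t$ of the law at time $t$ satisfies $\frac{d}{dt}\operatorname{Var}_\nu f_t=-2\mathcal E(f_t,f_t)$, with or without reversibility. Also $\operatorname{Var}_\nu f_0\le K$. The total variation distance is at most $(\operatorname{Var}_\nu f_t)^{1/2}$, and the lemma follows. ∎

**Proof of Lemma 3.** The proof uses the fact that departures from different locations commute, as in the abelian property of [7]. Fix a location $u$, and let $P(a,w)=q(a,w)/q_a$. Define the monotone affine operators
$$(S_af)(x)=\begin{cases}\mathbf 1\{a=u\}+\sum_wP(a,w)\,f(x-e_a+e_w),&x_a\ge1,\\ f(x),&x_a=0.\end{cases}$$
Let $f_j(x)$ be the expected number of departures from $u$ during $j$ proposals in the free chain. Then $f_0=0$ and $f_{j+1}=\sum_aq_aS_af_j$.

We claim that $S_af_j\ge f_j$ for all $a$ and $j$. This is clear for $j=0$. Assume it for $f=f_j$. Since $S_a$ is affine, it suffices to show $S_aS_{a'}f(x)\ge S_{a'}f(x)$ for all $a'$, and we may assume $x_a\ge1$.

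- If $a'=a$, this follows by applying $S_a$ to $S_af\ge f$.
- If $a'\ne a$ and $x_{a'}\ge1$, the two departures commute. So $S_aS_{a'}f(x)=S_{a'}S_af(x)\ge S_{a'}f(x)$.
- If $x_{a'}=0$, then $S_aS_{a'}f(x)\ge S_af(x)\ge f(x)=S_{a'}f(x)$.

This proves the claim.

Now let $f(x)$ be the expected number of departures from $u$ by time $t$. It is a Poisson mixture of the $f_j$, so $S_af\ge f$. Fix the positions $\zeta$ of $k-1$ drivers, and put $\varphi(a)=f(\zeta+e_a)$. Then
$$\varphi(a)\le\mathbf 1\{a=u\}+(P\varphi)(a).$$
By optional stopping, $\varphi(a)-\varphi(w)$ is at most the expected number of departures from $u$ of a lone driver going from $a$ to $w$. That number is at most $q_u\tau$.

Moving the drivers one at a time shows that $f$ varies by at most $kq_u\tau$ over all states. Its stationary mean is $q_u(1-\delta_k)t$. The expected empty time from $x$ equals $t-f(x)/q_u$, so it is at most $\delta_kt+k\tau$.

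On a directed cycle, accepting a request at $a$ corresponds to $S_a$, and refusing it corresponds to the identity. Since $S_af_j\ge f_j$, induction on $j$ shows that no policy makes more than $f_j(x)$ expected departures from $u$ in $j$ requests. Summing over $u$ proves the last claim. ∎
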